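\documentclass[journal,10pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ow}{\Omega_{\bf w}}
\newcommand{\dw}{d_{\bf w}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bH}{{\bf H}}
\newcommand{\bT}{{\bf T}}
\newcommand{\bP}{{\bf P}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bg}{{\bf g}}
\newcommand{\bc}{{\bf c}}
\newcommand{\bs}{{\bf s}}
\newcommand{\bo}{{\bf o}}
\newcommand{\br}{{\bf r}}
\newcommand{\bpi}{\boldsymbol{\pi}}
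\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bGam}{\boldsymbol{\Gamma}}
\newcommand{\Ed}{\mathcal{E}^{\rm det}_k}
\newcommand{\Er}{\mathcal{E}^{\rm ran}_k}

\begin{document}

\title{Regression over Ordered Weighted $\ell_1$ Balls: Critical Dimension, Algorithms, and Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regression under an ordered weighted $\ell_1$ (OWL) constraint is usually solved by the conditional gradient (CG) algorithm or by accelerated projected gradient. Both spend most of their effort multiplying vectors by the design matrix. This paper determines, for every weight vector, the best accuracy that any algorithm can guarantee with $k$ such products. For least squares, and for the class of all smooth convex losses, it is $R^2\min\{k^{-2},\dw k^{-3}\}$ up to a factor $\log^2 n$. Here $n$ is the number of variables, $k\le n/144$, $4R^2$ is the curvature constant of CG, and the critical dimension $\dw$ is an explicit function of the longest atom of the norm. The upper bound is attained by a deterministic, parameter-free algorithm, and the lower bound holds for randomized algorithms. The same law holds, up to logarithms, for every norm invariant under signed permutations. For the LASSO and OSCAR we find the deterministic rate up to absolute constants: it is $R^2\min\{k^{-1},k^{-3}\log^2 n\}$ for $k\le n^{1/3}/3$. Finally, we give an upper bound for least squares under an arbitrary norm, and a polytope of polynomial dimension on which no deterministic algorithm improves on the CG rate.
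\end{abstract}

\section{Introduction}

Many estimators in signal processing and machine learning minimize a loss of linear predictions over the ball of a structure-inducing norm. The {\it ordered weighted $\ell_1$} (OWL) norms \cite{bogdan}, \cite{zengSPL} form a large family of this kind. It contains the $\ell_1$ norm of the LASSO \cite{tibshirani}, the $\ell_\infty$ norm, the OSCAR regularizer \cite{bondell}, and the SLOPE penalty \cite{bogdan}. A main reason for using OWL norms is that they group strongly correlated variables \cite{figueiredo}.

Zeng and Figueiredo \cite{zeng} found the atoms of the OWL norm and compared two ways of minimizing $\frac12\|\bH\bx-\by\|_2^2$ over its ball: the {\it conditional gradient} (CG) algorithm \cite{jaggi} and accelerated projected gradient \cite{beck}. For the unit ball, they bounded the error of CG after $k$ steps by $8L/(\bar w^2(k+2))$, where $L=\lambda_{\max}(\bH^\top\bH)$ and $\bar w$ is the mean weight. In their experiments, projected gradient was much faster. The projection has since been reduced to $O(n\log n)$ operations \cite{davis}, so the dominant cost of either method lies in the products with $\bH$ and $\bH^\top$. This leaves the question behind the comparison: how many products does OWL regression require, and how does the answer depend on the weights?

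The constant $L$ is a poor unit for this question, because correlation inflates it. For $n$ columns of unit length, $L$ can be as large as $n$. We use instead the largest prediction
\begin{equation}\label{eq:R}
R=\max\{\|\bH\bx\|_2:\ \Ow(\bx)\le1\},
\end{equation}
where $\Ow$ is the OWL norm. For least squares, $4R^2$ is the affine-invariant curvature constant of \cite{jaggi}, and CG has error at most $8R^2/(k+2)$. In these units, non-Euclidean acceleration gives $O(k^{-2}\log n)$ on the $\ell_1$ ball \cite{daspremont}. On the $\ell_\infty$ ball, CG is nearly optimal for general smooth functions \cite{guzman}, although diagonally adaptive methods accelerate when the Hessian has a diagonal upper bound of small trace \cite{ene}.

Recent work has shown that $k^{-2}$ is not a barrier in $\ell_1$ geometry. Ouyang \cite{ouyang} obtained $O(L/k^3)$ for quadratics on the $\ell_1$ ball. Loginov {\it et al.} \cite{loginov} extended this, up to logarithms, to all smooth convex functions on polytopes inside that ball, and treated quadratics on $\ell_p$ balls with $p<2$; see \cite{bullins} for the nonsmooth case. The smooth bounds are in terms of $L$. Karmarkar, O'Carroll, and Sidford \cite{kos} solve $\ell_2$--$\ell_1$ matrix games with $\tilde O(\epsilon^{-2/3})$ products, which is optimal up to logarithms \cite{kornowski}; randomized lower bounds are studied in \cite{wu}. For the LASSO, this controls the norm of the residual, and gives $\tilde O(R^2/k^3)$ for its square when the optimal residual vanishes. Thus the exponent three is known for the $\ell_1$ ball, but these results do not identify the optimal rate for general weights.

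We show that a single number decides it. Define
\begin{equation}\label{eq:d}
\dw=\min_{1\le j\le n}\frac{(w_1+\cdots+w_j)^2}{j\,\bar w^2}\ \in[1,n].
\end{equation}
Up to logarithms, the optimal error is $R^2/k^2$ while $k\le\dw$, and $R^2\dw/k^3$ from then on, until $k$ is comparable to $n$. In detail, the contributions are as follows.
\begin{itemize}
\item An algorithm for any OWL norm and any smooth convex loss, with error $O(R^2\log^2(en)\min\{k^{-2},\dw k^{-3}\})$ (Theorem~\ref{th:upper}). For unit-length columns the error is also $O(\log^2(en)/(\bar w^2k^3))$, however correlated they are.
\item A lower bound of order $R^2\min\{k^{-2},\dw k^{-3}\}$ for each weight vector, valid for least squares and for randomized algorithms (Theorem~\ref{th:lower}).
\item The exact deterministic order for the LASSO and OSCAR, which shows that the factor $\log^2n$ is necessary (Theorem~\ref{th:sharp}).
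\item Results for other norms:
\begin{itemize}
\item the two-regime law holds for all symmetric norms (Corollary~\ref{cor:sym});
\item least squares accelerates under every norm in which martingale differences are unconditional (Theorem~\ref{th:umd}), but not under every atomic norm (Theorem~\ref{th:tree}).
\end{itemize}
\end{itemize}
These results count products with the design matrix. Our algorithm solves auxiliary convex programs and has large constants, and we make no claim about its running time.

Section~\ref{sec:owl} studies the critical dimension. Section~\ref{sec:tools} develops the tools used by the algorithm of Section~\ref{sec:alg}. Section~\ref{sec:lower} gives the lower bounds, Section~\ref{sec:other} treats other norms, and Section~\ref{sec:concl} concludes. The theorems are proved in the appendices.

\subsection*{Notation}
Vectors and matrices are in bold, and $|x|_{[1]}\ge\cdots\ge|x|_{[n]}$ are the sorted magnitudes of the entries of $\bx$. The vector $\bc\in\R^n$ lists the Euclidean lengths of the columns of $\bH\in\R^{m\times n}$. Logarithms are natural, and $\log_+=\max\{\log,0\}$. The symbols $C$ and $c_0$ denote positive absolute constants whose values may change.

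\section{The OWL Norm and Its Critical Dimension}\label{sec:owl}

\subsection{Atoms and Dual Norm}
Fix $w_1\ge\cdots\ge w_n\ge0$ with $w_1>0$, and let
\[
\Ow(\bx)=\sum_{j=1}^n w_j|x|_{[j]},\qquad \cG=\{\bx:\Ow(\bx)\le1\}.
\]
Put $W_j=w_1+\cdots+w_j$, $\tau_j=1/W_j$, and $\bar w=W_n/n$, so that $j\tau_j\le1/\bar w$. We use three facts from \cite{zeng}. First, $\bar w\|\bx\|_1\le\Ow(\bx)$. Second, $\cG$ is the convex hull of its {\it atoms}, the vectors that have, for some $j$, exactly $j$ nonzero entries, all equal to $\pm\tau_j$. Third, the dual norm is
\begin{equation}\label{eq:dual}
\Ow^*(\bx)=\max_j\ \tau_j\sum_{i\le j}|x|_{[i]}.
\end{equation}

\subsection{The Critical Dimension}
The longest atom has Euclidean length $\rho=\max_j\sqrt j\,\tau_j$, and \eqref{eq:d} says that $\dw=(\bar w\rho)^{-2}$. The $j$-th term in \eqref{eq:d} is at least $j$, and the last term equals $n$. Table~\ref{tab:d} lists some values.

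\begin{table}[h]
\centering
\caption{Critical dimension of common OWL norms}\label{tab:d}
\begin{tabular}{|l|l|l|}
\hline
Norm & Weights $w_j$ & $\dw$\\ \hline
$\ell_1$ & $1$ & $1$\\
OSCAR & $\lambda_1+\lambda_2(n-j)$ & at most $4$\\
SLOPE, fixed $q\in(0,1)$ & $\Phi^{-1}(1-jq/2n)$ & $O(\log n)$\\
Power law, fixed $a\in[0,1)$ & $j^{-a}$ & $\Theta(n^{\min\{2a,1\}})$\\
Sum of $s$ largest & $1$ if $j\le s$, else $0$ & $\min\{n^2/s^2,n\}$\\
$\ell_\infty$ & $1$ if $j=1$, else $0$ & $n$\\ \hline
\end{tabular}
\end{table}

\subsection{Two Inequalities for the Design Matrix}
The critical dimension enters the upper bound only through the following lemma.

\begin{lemma}\label{lem:col}
$R\le\Ow^*(\bc)\le\min\{\sqrt{\dw}\,R,\ \|\bc\|_\infty/\bar w\}$.
\end{lemma}
\begin{IEEEproof}
The first inequality follows from $\|\bH\bx\|_2\le\sum_ic_i|x_i|$. Let $\bar c_j$ be the mean of the $j$ largest entries of $\bc$. By \eqref{eq:dual}, $\Ow^*(\bc)=\max_jj\tau_j\bar c_j\le\|\bc\|_\infty/\bar w$.

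Averaging $\|\bH{\bf a}\|_2^2$ over the signs of an atom ${\bf a}$ supported on the $j$ longest columns gives $\tau_j^2\sum_{i\le j}c_{[i]}^2\le R^2$. Hence $\bar c_j\le R/(\sqrt j\,\tau_j)$. Let $j^*$ attain the minimum in \eqref{eq:d}, so that $j^*\le\dw$. If $j\le j^*$, then $j\tau_j\bar c_j\le R\sqrt j\le R\sqrt{\dw}$. If $j>j^*$, then $j\tau_j\bar c_j\le\bar c_{j^*}/\bar w\le R/(\rho\bar w)=R\sqrt{\dw}$.
\end{IEEEproof}

The {\it square function} of vectors ${\bf d}_1,\dots,{\bf d}_N$ is the vector $\bs$ with entries $s_i=(\sum_td_{t,i}^2)^{1/2}$. It limits how much of $\bH$ the vectors can expose in mutually orthogonal directions. Put
\begin{equation}\label{eq:B}
B_N=\min\{R\sqrt N,\ \Ow^*(\bc)\}.
\end{equation}

\begin{lemma}\label{lem:square}
If $\bo_1,\dots,\bo_N\in\R^m$ are pairwise orthogonal and have length at most one, then
\[
\sum_t\bo_t^\top\bH{\bf d}_t\le\sqrt{\pi/2}\;B_N\,\Ow(\bs).
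\]
\end{lemma}
\begin{IEEEproof}
Let ${\bf h}_i$ be the columns of $\bH$. By the Cauchy--Schwarz and Bessel inequalities,
\[
\sum_i\sum_t(\bo_t^\top{\bf h}_i)d_{t,i}\le\sum_ic_is_i\le\Ow^*(\bc)\,\Ow(\bs).
\]
For the other bound we use the argument behind the little Grothendieck inequality (see \cite{nesterov98}). Let $g_1,\dots,g_N$ be independent standard Gaussians and $\xi_i=s_i\sign(\sum_tg_td_{t,i})$. Then $\Ow(\boldsymbol\xi)\le\Ow(\bs)$ and $\E[g_t\boldsymbol\xi]=\sqrt{2/\pi}\,{\bf d}_t$. Bessel's inequality gives
\[
\tfrac2\pi\sum_t\|\bH{\bf d}_t\|_2^2\le\E\|\bH\boldsymbol\xi\|_2^2\le R^2\Ow(\bs)^2,
\]
and Cauchy--Schwarz in $t$ finishes the proof.
\end{IEEEproof}

\section{Key Computational Tools}\label{sec:tools}
In view of Lemma~\ref{lem:square}, we want to explore a shrinking convex subset of $\cG$ by displacements whose square function has small OWL norm. This section does so without any reference to $\bH$. We assume $w_1=1$ and set $\lambda=\log(4en)$.

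\subsection{Slicing the OWL Ball}
Let $J\ge1$ be the least integer with $2^J\ge W_n$. For $l=1,\dots,J$, define
\[
a_l=2^{1-l},\quad \nu_l=\max\{j\le n:W_j\le2^l\},\quad \mu_l=W_{\nu_l}/\nu_l .
\]
We work with vectors $\bz$ indexed by triples $\alpha=(l,\sigma,i)$, where $\sigma=\pm1$ and $1\le i\le n$. Their blocks in $\R^n$ are written $\bz_{l,\sigma}$. Set $\pi_\alpha=a_l\mu_l$ and
\[
\bT\bz=\sum_{l,\sigma}\sigma a_l\bz_{l,\sigma},\qquad
\cZ_0=\{\bz:\ 0\le z_\alpha\le1,\ \bpi^\top\bz\le1\}.
\]
Since $\mu_l\le1$, we have $\sum_\alpha\pi_\alpha\le4n$.

\begin{lemma}\label{lem:slice}
(a) $\cG\subseteq\bT\cZ_0$. (b) For every $\bv\ge{\bf 0}$ indexed by triples,
\[
\sum_{l,\sigma}a_l\,\Ow(\bv_{l,\sigma})\le2\sum_\alpha\pi_\alpha(e^{v_\alpha/2}-1)+16\lambda .
\]
\end{lemma}
\begin{IEEEproof}
(a) Let $\bx\in\cG$, so that $|x_i|\le1$. Put $I_l=[2^{-l},2^{1-l}]$ for $l<J$ and $I_J=[0,2^{1-J}]$. Let $x_i^l$ be the length of $I_l\cap[0,|x_i|]$. If $l<J$ and $\bx^l$ has $j\ge1$ nonzero entries, then $2^{-l}W_j\le1$, so $j\le\nu_l$. This also holds for $l=J$, as $\nu_J=n$. Chebyshev's sum inequality on the $\nu_l$ largest entries gives $\Ow(\bx^l)\ge\mu_l\|\bx^l\|_1$. One permutation sorts all the $\bx^l$, so $\sum_l\Ow(\bx^l)=\Ow(\bx)\le1$. Setting $z_{l,\sigma,i}=x_i^l/a_l$ when $\sigma=\sign(x_i)$, and zero otherwise, gives $\bz\in\cZ_0$ with $\bT\bz=\bx$.

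(b) For $w,u\ge0$ and $\mu>0$,
\[
wu\le w\log_+(w/\mu)+\mu(e^u-1).
\]
This is clear if $w\le\mu$, and otherwise follows by maximizing $wu-\mu e^u$. Apply it with $\mu=\mu_l$ to the sorted entries of $\bv_{l,\sigma}/2$. It remains to show that $\sum_la_l\sum_jw_j\log_+(w_j/\mu_l)\le4\lambda$.

Terms with $j\ge\nu_l$ vanish. For $j<\nu_l$ we have $jw_j\le\nu_l\mu_l$, so $\log_+(w_j/\mu_l)\le\sum_{i=j}^{\nu_l-1}1/i$. The sum is therefore at most
\[
\sum_la_l\sum_{i<\nu_l}\frac{W_i}{i}\le\sum_{i<n}\frac{W_i}{i}\sum_{l:\,2^l\ge W_i}2^{1-l}\le\sum_{i<n}\frac4i\le4\lambda .
\]
\end{IEEEproof}

\subsection{Trust Regions from an Adaptive Potential}\label{sec:potential}
Let $\eta=1/(4n)$. For $r\in[\eta,1]$ and $z\in[0,1]$, define
\[
\psi_r(z)=\begin{cases}z\log(z/\eta)-z+\eta,&z\ge r,\\[1pt]
z\log(r/\eta)-r+\eta+\frac{(z-r)^2}{2r},&z<r.\end{cases}
\]
This is the entropy, continued below $r$ by its second-order Taylor polynomial. It satisfies $\psi_\eta\ge0$ and
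\begin{equation}\label{eq:psi}
\psi_r''(z)=\frac1{\max\{z,r\}},\qquad \psi_r(z)\le z\log\frac1\eta+\eta-\frac r2 .
\end{equation}
We maintain the convex potential
\[
F(\bz)=\sum_\alpha\pi_\alpha\bigl[\psi_{r_\alpha}(z_\alpha)+q_\alpha(z_\alpha)\bigr],
\]
where $q_\alpha$ is a quadratic with second derivative $p_\alpha-1$. Initially $r_\alpha=\eta$, $q_\alpha=0$, and $p_\alpha=1$.

Fix a horizon $N$ and put $\kappa=4\lambda/N$. Suppose nonempty compact convex sets $\cZ_0\supseteq\cZ_1\supseteq\cdots\supseteq\cZ_{N+1}$ are revealed one at a time. Step $t\le N$ consists of two operations.
\begin{itemize}
\item {\it Center.} Let $\bz_t$ minimize $F$ over $\cZ_t$. Set $r_\alpha\leftarrow\max\{r_\alpha,z_{t,\alpha}\}$, and then form the trust region
\[
\cN_t=\{\bz\in\cZ_t:F(\bz)\le F(\bz_t)+\kappa\}.
\]
\item {\it Record.} Given any point $\bz_t+\bzeta_t\in\cN_t$, add $\frac18p_\alpha\zeta_{t,\alpha}^2(z-z_{t,\alpha})^2$ to $q_\alpha(z)$, and multiply $p_\alpha$ by $1+\zeta_{t,\alpha}^2/4$.
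\end{itemize}
The running maximum $r_\alpha$ is borrowed from pathwise proofs of martingale inequalities \cite{acciaio}, \cite{beiglbock}, and the recentered quadratics from adaptive online learning \cite{mcmahan}. The former controls the sum of the entries of the square function, and the latter its large entries.

\begin{lemma}\label{lem:potential}
Whatever the sets and the recorded points:
(a) $\cZ_{t+1}\cap\cN_t=\emptyset$ for at most $N/2$ indices $t$;
(b) the square function $\bs$ of $\bT\bzeta_1,\dots,\bT\bzeta_N$ satisfies $\Ow(\bs)\le44\lambda$.
\end{lemma}
\begin{IEEEproof}
Updating $\br$ changes neither the value nor the gradient of $F$ at $\bz_t$. Hence $\bz_t$ still minimizes $F$ over $\cZ_t$. Along the segment from $\bz_t$ to $\bz_t+\bzeta_t$, the second derivative of $\psi_{r_\alpha}+q_\alpha$ is at least $p_\alpha$, and also at least $1/(r_\alpha+|\zeta_{t,\alpha}|)$. By optimality of $\bz_t$ and Taylor's formula, just before recording,
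\begin{equation}\label{eq:two}
\sum_\alpha\pi_\alpha p_\alpha\zeta_{t,\alpha}^2\le2\kappa,\qquad
\sum_\alpha\frac{\pi_\alpha\zeta_{t,\alpha}^2}{r_\alpha+|\zeta_{t,\alpha}|}\le2\kappa .
\end{equation}
The first inequality shows that, at all times,
\begin{equation}\label{eq:p}
\sum_\alpha\pi_\alpha(p_\alpha-1)\le N\kappa/2=2\lambda .
\end{equation}
On $[0,1]$ we have $q_\alpha\le(p_\alpha-1)/2$. Together with \eqref{eq:psi} and \eqref{eq:p}, this gives
\begin{equation}\label{eq:Fmax}
F(\bz)\le2\lambda-\tfrac12\bpi^\top\br\qquad(\bz\in\cZ_0).
\end{equation}

Let $V_t=F(\bz_t)$ at step $t$, and let $V_{N+1}$ be the minimum of the final potential over $\cZ_{N+1}$. Recording never decreases $F$, so $0\le V_1\le\cdots\le V_{N+1}\le2\lambda$. If $\cZ_{t+1}$ misses $\cN_t$, then $V_{t+1}\ge V_t+\kappa$. This happens at most $2\lambda/\kappa=N/2$ times, proving (a).

Now let $\br$ and ${\bf p}$ have their final values, and put $v_\alpha=(\sum_t\zeta_{t,\alpha}^2)^{1/2}$. From \eqref{eq:Fmax} and $V_{N+1}\ge0$ we get $\bpi^\top\br\le4\lambda$. Sum the second inequality in \eqref{eq:two} over $t$, using $|\zeta_{t,\alpha}|\le v_\alpha$ and $v^2/(r+v)\ge v-r$. This gives
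\[
\bpi^\top\bv\le\bpi^\top\br+2N\kappa\le12\lambda .
\]
Since $\log(1+u)\ge4u/5$ on $[0,1/4]$, we have $p_\alpha\ge e^{v_\alpha^2/5}$. Also $e^{v/2}-1\le v$ for $0\le v\le5/2$, and $v/2\le v^2/5$ for $v\ge5/2$. Hence $e^{v_\alpha/2}-1\le v_\alpha+p_\alpha-1$, and by \eqref{eq:p},
\[
\sum_\alpha\pi_\alpha(e^{v_\alpha/2}-1)\le14\lambda .
\]
The triangle inequality gives $\bs\le\sum_{l,\sigma}a_l\bv_{l,\sigma}$ entrywise. Lemma~\ref{lem:slice}(b) then yields $\Ow(\bs)\le28\lambda+16\lambda$.
\end{IEEEproof}

\section{Solving OWL-Regularized Problems}\label{sec:alg}

\subsection{Formulations and Cost Model}
We consider the problem
\begin{equation}\label{eq:problem}
f^*=\min_{\bx\in\cX}f(\bx),\qquad f(\bx)=\phi(\bH\bx)+h(\bx).
\end{equation}
The loss $\phi:\R^m\to\R$ is convex with $1$-Lipschitz gradient, $h$ is convex and continuous, and $\cX$ is compact and convex with ${\bf 0}\in\cX\subseteq\cG$. The squared, Huber, and logistic losses are all admissible.

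The Ivanov formulation of \cite{zeng} is the case $\cX=\cG$, $h=0$. A radius $\varepsilon$ is absorbed into $\bH$, which multiplies all error bounds by $\varepsilon^2$. The Tikhonov formulation is the case $h=\tau\Ow$; if $\phi\ge0$, its solutions lie in the ball of radius $\phi({\bf 0})/\tau$. Rescaling $\bx$ so that $w_1=1$ changes none of $R$, $\Ow^*(\bc)$, and $\dw$.

An algorithm knows $\phi$, $h$, $\cX$, and ${\bf w}$. It learns about $\bH$ through {\it calls}, each returning $\bH\bv$ and $\bH^\top\bu$ for vectors $\bv$ and $\bu$ of its choice. As in \cite{nemirovsky}, \cite{kos}, all other computation is exact and is not counted.

\subsection{A Level Conditional Gradient Algorithm}
Fig.~\ref{fig:phase} shows one {\it phase} of the algorithm. Given a level $\ell$, it tries either to bring $f$ close to $\ell$ or to prove that $f^*>\ell$. Line~5 is a CG update, but the target point comes from a trust region rather than from the set of atoms.

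The phase keeps a subspace $\cU\subseteq\R^m$. Every vector added to $\cU$ is multiplied by $\bH^\top$, so the matrix $\bP\bH$ is known, where $\bP$ is the orthogonal projector onto $\cU$. Lines 1, 3, and 4 are then convex programs with known data and $O(n\log(en))$ variables. An iteration applies $\bH$ to $\bar\bx$, $\bT\bz_t$, $\bx'$, and $\bx''$, and applies $\bH^\top$ to $\bu$ and to three new vectors of $\cU$. It therefore uses at most eight calls.

\begin{figure}[t]
\centering
\fbox{\parbox{0.94\columnwidth}{\small
{\bf Phase}$(\ell,\bar\bx,N)$

Initialize $F$ as in Section~\ref{sec:potential}. Set $\gamma=8/N$, $\cU=\{{\bf 0}\}$, and $\cZ_1=\{\bz\in\cZ_0:\bT\bz\in\cX\}$. For $t=1,\dots,N$:
\begin{enumerate}
\item {\it Center}, obtaining $\bz_t$ and $\cN_t$.
\item Add $\bH\bT\bz_t$ and $\nabla\phi(\bH\bar\bx)$ to $\cU$. Let $\bP$ be the projector onto $\cU$.
\item Let $\bx'$ minimize $\phi((1-\gamma)\bH\bar\bx+\gamma\bP\bH\bx)+\gamma h(\bx)$ over $\bx\in\bT\cN_t$. Put $\bv=(1-\gamma)\bH\bar\bx+\gamma\bP\bH\bx'$ and $\bu=\nabla\phi(\bv)$.
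\item Put $f_t(\bx)=\phi(\bv)+\bu^\top(\bH\bx-\bv)+h(\bx)$. Let $\bx''$ minimize $f_t$ over $\bT\cN_t$.
\item Replace $\bar\bx$ by $(1-\gamma)\bar\bx+\gamma\bx'$ if this lowers $f$.
\item Put $\cZ_{t+1}=\{\bz\in\cZ_t:f_t(\bT\bz)\le\ell\}$. If it is empty, return $\bar\bx$ and report $f^*>\ell$.
\item Let $\bx^\sharp\in\{\bx',\bx''\}$ maximize $\|({\bf I}-\bP)\bH\bx\|_2$, and call the maximum $\delta_t$. {\it Record} a point of $\cN_t$ that $\bT$ maps to $\bx^\sharp$, and add $\bH\bx^\sharp$ to $\cU$.
\end{enumerate}
Return $\bar\bx$.}}
\caption{One phase of the level conditional gradient algorithm.}\label{fig:phase}
\end{figure}

The complete algorithm starts with one CG step. It lets $\bar\bx$ minimize $\phi({\bf 0})+\nabla\phi({\bf 0})^\top\bH\bx+h(\bx)$ over $\cX$, and takes the minimum value as a lower bound $\underline f$. Then, for $N=16,32,64,\dots$, it runs five phases of length $N$. Each phase uses the current level $\ell=(\underline f+f(\bar\bx))/2$, and $\underline f$ is raised to $\ell$ whenever the phase reports $f^*>\ell$.

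The outer loop follows bundle-level methods \cite{lnn}, \cite{lan}. Learning a low-rank model of the matrix where the model fails is an idea of \cite{kos} and \cite{ouyang}. Coupling a level method with slowly moving centers is the approach of \cite{loginov}, which uses Steiner points \cite{bubeck} and Euclidean path length. Here the relevant seminorm $\|\bH\cdot\|_2$ is unknown, and the square function bound of Lemma~\ref{lem:potential} handles all matrices at once.

\begin{theorem}\label{th:upper}
For every ${\bf w}$, every problem \eqref{eq:problem}, and every $k\ge1$, after $k$ calls the algorithm has $\underline f\le f^*$ and
\begin{align}
f(\bar\bx)-\underline f&\le C\log^2(en)\,\min\Bigl\{\frac{R^2}{k^2},\ \frac{\Ow^*(\bc)^2}{k^3}\Bigr\}\label{eq:inst}\\
&\le CR^2\log^2(en)\,\min\Bigl\{\frac1{k^2},\ \frac{\dw}{k^3}\Bigr\}.\label{eq:worst}
\end{align}
\end{theorem}

The proof is in Appendix~A. The algorithm needs none of $R$, $L$, $\bc$, or $k$, and the gap $f(\bar\bx)-\underline f$ is a computable stopping criterion. For comparison, applying \cite{loginov} to $\cG$ gives $O(L\log(2k)\log(2n)/(\bar w^2k^3))$, using gradients only. By Lemma~\ref{lem:col}, the bound \eqref{eq:inst} replaces $L$ by at most $\|\bc\|_\infty^2$, which can be $n$ times smaller.

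\section{Lower Bounds}\label{sec:lower}
For a given norm, consider problem \eqref{eq:problem} over its unit ball, with $h=0$ and with $R$ defined as in \eqref{eq:R}. Let $\Ed$ be the least error $f(\hat\bx)-f^*$ that a deterministic algorithm with $k$ calls can guarantee, over all $m$, all admissible losses, and all $\bH$ with $R\le1$. Define $\Er\le\Ed$ in the same way for randomized algorithms and expected error. A general $R$ multiplies both by $R^2$.

All our lower bounds use the squared loss with $f^*=0$, and they remain valid if $\hat\bx$ is allowed to be infeasible. The next theorem is proved in Appendix~B.

\begin{theorem}\label{th:lower}
For every OWL norm and $1\le k\le n/144$,
\[
\Er\ge c_0\min\Bigl\{\frac1{k^2},\ \frac{\dw}{k^3}\Bigr\}.
\]
\end{theorem}

Theorems~\ref{th:upper} and~\ref{th:lower} determine $\Ed$ and $\Er$ within a factor $C\log^2(en)$, uniformly in the weights. The range of $k$ is complete up to a constant, since $n$ calls reveal $\bH$.

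The remaining logarithmic factor cannot be removed from Theorem~\ref{th:upper}. The following result (Appendix~C) covers the $\ell_1$ norm and every OSCAR regularizer.

\begin{theorem}\label{th:sharp}
If $w_1\le2\bar w$ and $1\le k\le n^{1/3}/3$, then
\[
c_0\min\Bigl\{\frac1k,\frac{\log^2n}{k^3}\Bigr\}\le\Ed\le C\min\Bigl\{\frac1k,\frac{\log^2n}{k^3}\Bigr\}.
\]
\end{theorem}

Thus, for OSCAR, the regularizer tested in \cite{zeng}, CG has the optimal worst-case order among deterministic algorithms for about $\log n$ steps. After that, the optimal error falls as $k^{-3}$.

\section{Beyond the OWL Norm}\label{sec:other}

\subsection{Symmetric Norms}
Let $\|\cdot\|$ be any norm on $\R^n$ that is invariant under signed permutations. Let $\varphi(j)$ be the norm of a sum of $j$ distinct coordinate vectors. Then $\varphi(j)$ is non-decreasing and $\varphi(j)/j$ is non-increasing, so $\varphi(i)\le\varphi(j)(1+i/j)$ for all $i$ and all $j\ge1$. The least concave majorant $(W_j)$ of $\varphi$ on $\{0,\dots,n\}$ is therefore non-decreasing and satisfies $\varphi(j)\le W_j\le2\varphi(j)$. Its increments form an OWL weight vector ${\bf w}$.

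\begin{corollary}\label{cor:sym}
For the norm $\|\cdot\|$ and $1\le k\le n/144$, both $\Er$ and $\Ed$ lie between $c_0\log^{-2}(en)$ and $C\log^4(en)$ times $\min\{k^{-2},\dw k^{-3}\}$.
\end{corollary}
\begin{IEEEproof}
Let $\cX$ be the unit ball of $\|\cdot\|$. The atoms of $\Ow$ lie in $\cX$, so $\cG\subseteq\cX$. If $\bx\in\cX$, then $|x|_{[j]}\le2/W_j$, and $w_j/W_j\le1/j$. Hence $\cX\subseteq\varepsilon\cG$ with $\varepsilon=2\log(en)$. For the upper bound, apply Theorem~\ref{th:upper} with radius $\varepsilon$. For the lower bound, divide $\bH$ and $\by$ in the instances of Theorem~\ref{th:lower} by $\varepsilon$.
\end{IEEEproof}

\subsection{Arbitrary Norms}
For least squares, a version of \eqref{eq:inst} holds without any symmetry. Given a norm with dual $\|\cdot\|_*$, let $\beta$ be the least constant such that
\begin{equation}\label{eq:beta}
\E\Bigl\|\sum_{t=1}^N\epsilon_t(\bx_t-\bx_{t-1})\Bigr\|^2\le\beta^2
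\end{equation}
for all $N$ and all finitely valued martingales $\bx_1,\dots,\bx_N$ in the unit ball. Here $\bx_0={\bf 0}$ and the $\epsilon_t$ are independent random signs. Let $\omega(\bH)^2=\E\|\bH^\top\bg\|_*^2$, with $\bg$ standard Gaussian. This is the mean square Gaussian width of the set of feasible predictions.

\begin{theorem}\label{th:umd}
For every norm on $\R^n$, there is a deterministic algorithm for least squares over its unit ball whose error after $k\ge1$ calls is at most
\[
C\beta^2\min\Bigl\{\frac{R^2}{k^2},\ \frac{\omega(\bH)^2}{k^3}\Bigr\}.
\]
\end{theorem}

The proof (Appendix~D) is non-constructive. The number $\beta$ is at most an absolute multiple of the {\it unconditional martingale difference} (UMD) constant of the norm, which has also been used in online learning \cite{foster}. For the $\ell_p$ and Schatten-$p$ norms with fixed $1<p<\infty$, that constant is bounded independently of the dimension \cite{hytonen}. Least squares over these balls thus has rate $O(k^{-2})$, whereas for $p>2$ general smooth functions admit only $k^{-1-2/p}$ \cite{guzman}.

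Some dependence on the norm is unavoidable, as the next theorem shows (Appendix~C).

\begin{theorem}\label{th:tree}
For every $k\ge1$, there is a norm with finitely many atoms, in dimension $O(k^3\log(2k))$, for which $\Ed\ge1/(72(k+1))$.
\end{theorem}

\section{Conclusions}\label{sec:concl}
We have determined, up to logarithms, how many products with the design matrix OWL-regularized regression requires.
\begin{itemize}
\item The weights matter through one number, $\dw$, at which the optimal rate changes from $k^{-2}$ to $\dw k^{-3}$. The same is true of all symmetric norms.
\item One parameter-free algorithm attains this rate for all smooth convex losses, and its cubic bound does not depend on correlations between columns.
\item For the LASSO and OSCAR with $k\le n^{1/3}/3$, the deterministic rate is known up to absolute constants.
\item For least squares, unconditionality of martingale differences suffices for acceleration, while some atomic norms admit no deterministic acceleration.
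\end{itemize}
The exact logarithmic factors for general weights are not determined here. Nor do we give an implementation whose iterations are as cheap as those of projected gradient.

\section*{Appendix A: Proof of Theorem \ref{th:upper}}
By convexity, $f_t\le f$. By Lemma~\ref{lem:slice}(a), $\bT\cZ_1=\cX$. Hence an empty $\cZ_{t+1}$ does prove that $f^*>\ell$, and $\underline f\le f^*$ at all times. Consider a phase in which no set is empty.

{\it One iteration.} Suppose that $\cZ_{t+1}$ meets $\cN_t$, so that $f_t(\bx'')\le\ell$. Let $\bar\bx$ be the point held before line~5. Put $\bx^+=(1-\gamma)\bar\bx+\gamma\bx'$ and $a=\|({\bf I}-\bP)\bu\|_2$. Since $\bH\bx^+-\bv=\gamma({\bf I}-\bP)\bH\bx'$, smoothness of $\phi$ and convexity of $f_t$ give
\begin{equation}\label{eq:A1}
f(\bx^+)\le(1-\gamma)f_t(\bar\bx)+\gamma f_t(\bx')+\gamma^2\delta_t^2/2 .
\end{equation}
A convex function with $1$-Lipschitz gradient exceeds its tangent by at least half the squared difference of the gradients. As $\nabla\phi(\bH\bar\bx)\in\cU$, this gives
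\begin{equation}\label{eq:A2}
f_t(\bar\bx)\le f(\bar\bx)-\tfrac12\|\bu-\nabla\phi(\bH\bar\bx)\|_2^2\le f(\bar\bx)-a^2/2 .
\end{equation}
The optimality condition in line~3 implies
\[
\bu^\top\bP\bH\bx'+h(\bx')\le\bu^\top\bP\bH\bx''+h(\bx'').
\]
Therefore
\begin{equation}\label{eq:A3}
f_t(\bx')\le f_t(\bx'')+\bu^\top({\bf I}-\bP)\bH(\bx'-\bx'')\le\ell+2a\delta_t .
\end{equation}
Since $\gamma\le1/2$, we have $2\gamma a\delta_t-(1-\gamma)a^2/2\le4\gamma^2\delta_t^2$. Combining \eqref{eq:A1}--\eqref{eq:A3},
\begin{equation}\label{eq:step}
f(\bx^+)-\ell\le(1-\gamma)(f(\bar\bx)-\ell)+5\gamma^2\delta_t^2 .
\end{equation}

{\it One phase.} Let $\bo_t=({\bf I}-\bP)\bH\bx^\sharp/\delta_t$, or $\bo_t={\bf 0}$ if $\delta_t=0$. These vectors are pairwise orthogonal, because line~7 puts $\bo_t$ in $\cU$. Since $\bH\bT\bz_t$ lies in the range of $\bP$, we have $\delta_t=\bo_t^\top\bH\bT\bzeta_t$. Lemmas~\ref{lem:square} and~\ref{lem:potential}(b) give
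\[
\sum_t\delta_t\le56\lambda B_N .
\]
So at most $N/4$ iterations have $\delta_t>\theta$, where $\theta=224\lambda B_N/N$. By Lemma~\ref{lem:potential}(a), at least $N/4$ iterations satisfy both \eqref{eq:step} and $\delta_t\le\theta$.

Each of these multiplies the positive part of $f(\bar\bx)-\ell-5\gamma\theta^2$ by at most $1-\gamma$, and no iteration increases it. Let $\Delta=f(\bar\bx)-\underline f$ be the gap at the start of the phase. Since $(1-\gamma)^{N/4}\le e^{-2}$, at the end
\[
f(\bar\bx)-\ell\le e^{-2}\Delta/2+E_N,\qquad E_N=2^{21}\lambda^2B_N^2/N^3 .
\]
The new gap is thus at most $0.57\Delta+E_N$. This also holds if the phase stops early, because the gap is then halved.

{\it All phases.} As $0.57^5<1/16$, five phases of length $N$ take a gap $\Delta$ to at most $\Delta/16+3E_N$. The initial gap is at most $R^2/2\le48E_{16}$, since $B_N\ge R$ by Lemma~\ref{lem:col}. Also $E_N\le8E_{2N}$. By induction, the gap is at most $6E_N$ after the phases of length $N$, and by then at most $80N$ calls have been made.

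If $k\ge1280$, take the largest scheduled $N$ with $80N\le k$. Then $N>k/160$ and $B_N\le B_k$, which gives \eqref{eq:inst}. If $k<1280$, the initial gap suffices. Lemma~\ref{lem:col} gives \eqref{eq:worst}. \hfill$\blacksquare$

\section*{Appendix B: Proof of Theorem \ref{th:lower}}
Put $N=18(k+1)$, so that $N\le n/4$. We show that a Gaussian system in dimension $N$ is hard, and then embed it in the OWL ball. Conditioning a Wishart matrix on adaptive queries is a technique of \cite{braverman}.

\begin{lemma}\label{lem:gauss}
Let ${\bf A}\in\R^{N\times N}$ and ${\bf b}\in\R^N$ have independent standard Gaussian entries. If an algorithm is given ${\bf b}$, makes $k$ calls to ${\bf A}$, and outputs $\bz$, then $\|{\bf A}\bz-{\bf b}\|_2^2\ge0.01$ with probability at least $0.67$.
\end{lemma}
\begin{IEEEproof}
We may fix the algorithm's random choices. Let ${\bf B}=[{\bf A},-{\bf b}]$. View the run as $q=2k+2$ single products with ${\bf B}$ or ${\bf B}^\top$. The first reveals ${\bf b}$, and the last is ${\bf B}\tilde\bz$, where $\tilde\bz=(\bz,1)$.

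After $t$ products, let $\cV_t$ be the span of the right queries. We maintain orthonormal vectors $\bo_1,\dots,\bo_t$ spanning ${\bf B}\cV_t$ and the left queries, and we reveal all $\br_j={\bf B}^\top\bo_j$. These data determine the answers. A right query in $\cV_t$, or a left query in the span of the $\bo_j$, is answered from them and replaced by an arbitrary new query.

Given the data, ${\bf B}-\sum_j\bo_j\br_j^\top$ is a standard Gaussian map from $\cV_t^\perp$ to $\{\bo_1,\dots,\bo_t\}^\perp$. This follows by induction from rotation invariance, with the following transitions.
\begin{itemize}
\item For a left query, $\bo_{t+1}$ is its normalized new component, and $\br_{t+1}$ is standard Gaussian on $\cV_t^\perp$.
\item For a right query with normalized new component $\bv$, the vector $\bo_{t+1}$ is a uniform unit vector orthogonal to its predecessors, and $\br_{t+1}=\chi\bv+\bg$. Here $\chi^2$ is chi-squared with $N-t$ degrees of freedom, $\bg$ is standard Gaussian on $\cV_{t+1}^\perp$, and the three are independent.
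\end{itemize}
The squared residual of the output is $Q=\sum_{j\le q}(\br_j^\top\tilde\bz)^2$.

Now modify this process by giving each $\chi^2$ one more degree of freedom, while computing the answers by the same formulas. Given the first $t$ steps, let ${\bf G}_t$ have $N+1-t$ independent standard Gaussian rows in $\cV_t^\perp$, and put
\[
{\bf M}_t=\sum_{j\le t}\br_j\br_j^\top+{\bf G}_t^\top{\bf G}_t .
\]
The law of ${\bf M}_t$ does not depend on $t$. Indeed, for a left query, split off the first row of ${\bf G}_t$. For a right query, first rotate the rows so that ${\bf G}_t\bv$ lies on the first axis. In both cases the first row and the remaining rows have the joint law of $\br_{t+1}$ and ${\bf G}_{t+1}$.

Since $\tilde\bz\in\cV_q$, we have $Q=\tilde\bz^\top{\bf M}_q\tilde\bz$. This is at least the minimum of the same quadratic form over all vectors with last entry one. For ${\bf M}_0$, that minimum is the squared distance of a Gaussian vector in $\R^{N+1}$ from the span of $N$ others, so it is chi-squared with one degree of freedom. In the modified process, $Q\ge0.01$ therefore has probability at least $0.92$.

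The symmetrized Kullback--Leibler divergence between chi-squared laws with $\nu$ and $\nu+1$ degrees of freedom is
\[
\tfrac12\bigl[\Psi(\tfrac{\nu+1}2)-\Psi(\tfrac\nu2)\bigr]\le\tfrac12\bigl[\Psi(\tfrac\nu2+1)-\Psi(\tfrac\nu2)\bigr]=\tfrac1\nu,
\]
where $\Psi$ is the digamma function. By the chain rule, the divergence between the two processes is at most $q/(N-q)=1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.
\end{IEEEproof}

\begin{lemma}\label{lem:image}
Let $\mathcal B$ be the Euclidean unit ball of $\R^N$ and $\sigma=\frac1{12}\min\{1,\sqrt{\dw/N}\}$. There is $\bGam\in\R^{N\times n}$ with $\sigma\mathcal B\subseteq\bGam\cG\subseteq\mathcal B$.
\end{lemma}
\begin{IEEEproof}
We use the Chevet--Gordon inequalities \cite{gordon}. Let $\mathcal K\subset\R^n$ be a centrally symmetric convex body with Euclidean radius $\rho_{\mathcal K}$ and width $\omega_{\mathcal K}=\E\max_{\bx\in\mathcal K}\bg^\top\bx$. For a standard Gaussian $\bGam$, the expected inradius of $\bGam\mathcal K$ is at least $\omega_{\mathcal K}-\rho_{\mathcal K}\sqrt N$. Its expected circumradius is at most $\omega_{\mathcal K}+\rho_{\mathcal K}\sqrt N$.

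If $\omega_\cG\ge2\rho\sqrt N$, the ratio of the two expectations for $\cG$ is at least $1/3$. Otherwise the expected circumradius is at most $3\rho\sqrt N$. Since $\cG$ contains the cube $[-\tau_n,\tau_n]^n$, the expected inradius is at least
\[
\tau_n\bigl(n\sqrt{2/\pi}-\sqrt{nN}\bigr)\ge1/(4\bar w).
\]
The ratio is then at least $\sqrt{\dw/N}/12$. In both cases some realization has ratio of radii at least $\sigma$, and we rescale it.
\end{IEEEproof}

To prove the theorem, let $a=\sigma/\sqrt{1000N}$ and
\[
\bH=\frac{{\bf A}\bGam}{3\sqrt N},\qquad \by=\frac{a\,{\bf b}}{3\sqrt N}.
\]
The spectral norm of ${\bf A}$ is at most $3\sqrt N$ with probability at least $1-e^{-N/2}\ge0.99$, and then $R\le1$. The kernel of ${\bf B}$ is a uniformly random line, so $\|{\bf A}^{-1}{\bf b}\|_2^2$ is distributed as a ratio of independent chi-squared variables with $N$ and $1$ degrees of freedom. It is at most $1000N$ with probability at least $1-0.1-0.08$. In that case $a{\bf A}^{-1}{\bf b}\in\bGam\cG$, so $f^*=0$.

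A call to $\bH$ is simulated by a call to ${\bf A}$. Apply Lemma~\ref{lem:gauss} to $\bz=\bGam\hat\bx/a$. With probability at least $0.48$, we have $R\le1$, $f^*=0$, and
\[
\tfrac12\|\bH\hat\bx-\by\|_2^2\ge\frac{0.01\,a^2}{18N}\ge c_0\frac{\sigma^2}{N^2}.
\]
By averaging, some fixed instance with $R\le1$ and $f^*=0$ has expected error at least $c_0\sigma^2/N^2\ge c_0\min\{k^{-2},\dw k^{-3}\}$. \hfill$\blacksquare$

\section*{Appendix C: Proofs of Theorems \ref{th:sharp} and \ref{th:tree}}
Here $N=k+1$. Both proofs use a bidiagonal resisting oracle, in the manner of \cite{nemirovsky}, \cite{kornowski}. The new part is the choice of the vectors $\bg_t$.

\begin{lemma}\label{lem:chain}
Let $\cX$ be a norm ball and $\delta>0$. Suppose that for any vectors $\bv_1,\dots,\bv_N$, presented one at a time, we can reply with $\bg_t\perp\bv_1,\dots,\bv_t$ so that, with $\bg_0={\bf 0}$:
\begin{itemize}
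\item[(i)] some $\bx^*\in\cX$ has $\bg_t^\top\bx^*=\delta$ for all $t\ge1$;
\item[(ii)] $\sum_{t=1}^N((\bg_t-\bg_{t-1})^\top\bx)^2\le1$ for all $\bx\in\cX$.
\end{itemize}
Then $\Ed\ge\delta^2/(2N)$.
\end{lemma}
\begin{IEEEproof}
Take $m=2N$, a unit vector $\bo_1$, and $\by=\delta\bo_1$. At call $t$, with queries $(\bv_t,\bu_t)$, choose $\bg_t$. Then choose a unit vector $\bo_{t+1}$ orthogonal to all $\bo_j$ and $\bu_j$ with $j\le t$. Treat the output $\hat\bx$ as $\bv_N$, and set
\[
\bH=\sum_{j=1}^N\bo_j(\bg_j-\bg_{j-1})^\top .
\]
Terms with $j>t$ contribute to neither $\bH\bv_t$ nor $\bH^\top\bu_t$, so every call can be answered when it is made. By (ii), $R\le1$, and by (i), $\bH\bx^*=\by$. Finally,
\[
\sum_j\bo_j^\top(\bH\hat\bx-\by)=\bg_N^\top\hat\bx-\delta=-\delta,
\]
so $\|\bH\hat\bx-\by\|_2^2\ge\delta^2/N$.
\end{IEEEproof}

{\it Proof of Theorem~\ref{th:sharp}.} The upper bound is the better of the CG bound \cite{jaggi} and Theorem~\ref{th:upper}, since $\dw\le(w_1/\bar w)^2\le4$.

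For the lower bound, let $\theta=\min\{1/2,\log n/(8N)\}$. We keep a set $I$ of live coordinates, initially all of them. At step $t$, consider the polytope of vectors ${\bf a}\in[0,1]^I$ such that
\[
\sum_{i\in I}(\theta-a_i)=0,\qquad \sum_{i\in I}(\theta-a_i)v_{j,i}=0\quad(j\le t).
\]
It contains the constant vector $\theta$. Choose a vertex ${\bf a}$, which has at most $t+1$ entries outside $\{0,1\}$. Put $g_{t,i}=\bar w(\theta-a_i)/2$ on $I$ and zero elsewhere, so that $\bg_t\perp\bv_1,\dots,\bv_t$. Then remove from $I$ every $i$ with $a_i>0$.

Each step removes at most $\theta|I|+N+1$ coordinates. At the end,
\[
|I|\ge(1-\theta)^Nn-N(N+1)\ge n^{3/4}-6k^2>0 .
\]
For a surviving $i$, the $i$-th coordinate vector divided by $w_1$ satisfies (i) with $\delta=\bar w\theta/(2w_1)\ge\theta/4$.

For any $i$, the sequence $(2g_{t,i}/\bar w)_{t\ge0}$ starts at zero and equals $\theta$ while $i$ survives. It then takes one value $\theta-a_i$ and returns to zero. It therefore has at most three jumps, each of size at most one. By the triangle inequality, the sum in (ii) is at most $\frac34\bar w^2\|\bx\|_1^2\le1$ on $\cG$. Lemma~\ref{lem:chain} gives $\Ed\ge\theta^2/(32N)$, as required. \hfill$\blacksquare$

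\medskip
{\it Proof of Theorem~\ref{th:tree}.} Take a rooted tree of depth $N$ in which every internal node has $2N^2$ children. Label the non-root nodes by unit vectors in $\R^p$, so that siblings are orthogonal and distinct nodes of equal depth have inner product at most $N^{-1/2}$ in magnitude.

Such labels exist for some $p=O(N^2\log N)$. Give each set of siblings an independent random orthonormal frame. A pair then fails with probability at most $2e^{-p/(2N)}$, and there are at most $N(2N^2)^{2N}$ pairs.

Each branch defines a vector in $(\R^p)^N$ by listing its labels. These vectors and their negatives are the atoms, and they define a norm on their span.

We build a branch while answering. At step $t$, project the children of the current node onto the span of the $t$-th blocks of $\bv_1,\dots,\bv_t$. The squared lengths of the projections sum to at most $N$, so some child ${\bf a}$ has squared projection at most $1/(2N)$. Move to that child, and let ${\bf a}'$ be ${\bf a}$ minus its projection. Let $\bg_t$ equal ${\bf a}'/\|{\bf a}'\|_2^2$ in block $t$ and zero elsewhere. Then $\bg_t\perp\bv_1,\dots,\bv_t$. Its $t$-th block has inner product one with ${\bf a}$, and squared distance $\|{\bf a}'\|_2^{-2}-1\le1/N$ from ${\bf a}$.

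Let $\bx$ be the atom of any branch. Then $\bg_t^\top\bx=1$ while that branch agrees with ours, and $|\bg_t^\top\bx|\le2/\sqrt N$ afterwards. So $(\bg_t^\top\bx)_t$ is the indicator of an interval plus a vector of length at most two. Its sequence of differences has length at most $\sqrt2+4<6$, and by convexity this holds on the whole ball. Lemma~\ref{lem:chain} applies to the vectors $\bg_t/6$, with $\delta=1/6$ and $\bx^*$ the atom of our branch. \hfill$\blacksquare$

\section*{Appendix D: Proof of Theorem \ref{th:umd}}
Let $\cX$ be the unit ball and fix $N$. A {\it selector} assigns a point $\bx_t\in\cS_t$ to every nested sequence $\cX\supseteq\cS_1\supseteq\cdots\supseteq\cS_t$ of nonempty compact convex sets with $t\le N$. Its cost on a sequence of length $N$ is the left side of \eqref{eq:beta}, the expectation being over the signs only.

We claim that some selector has cost at most $\beta^2$ on every sequence. The selectors form a product of compact convex sets, and each cost is a continuous convex function of finitely many coordinates. By compactness, it suffices to treat finitely many sequences. By the minimax theorem, it then suffices to achieve average cost at most $\beta^2$ for each probability distribution on them.

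Given such a distribution, pick a point $\boldsymbol\xi\in\cS_N$ for each sequence, and select $\bx_t=\E[\boldsymbol\xi\mid\cS_1,\dots,\cS_t]$. This point lies in $\cS_t$ by convexity, and $(\bx_t)$ is a martingale in $\cX$. The claim follows from \eqref{eq:beta}.

Now replace the phase in Fig.~\ref{fig:phase} by the following one. Start with $\cU={\rm span}\{\by,\bH\bar\bx\}$ and $\gamma=8/N$. At step $t$, with $\bP$ the projector onto $\cU$, put
\[
\cS_t=\{\bx\in\cX:\ \tfrac12\|\bP(\bH\bx-\by)\|_2^2\le\ell\}.
\]
These sets are known and nested, and an empty one proves $f^*>\ell$. Otherwise let $\bx_t$ be the selected point and $\delta_t=\|({\bf I}-\bP)\bH\bx_t\|_2$. Replace $\bar\bx$ by $\bx^+=(1-\gamma)\bar\bx+\gamma\bx_t$ if this lowers $f$, and add $\bH\bx_t$ to $\cU$.

Before the update, $\by$ and $\bH\bar\bx$ lie in the range of $\bP$. Hence
\begin{align*}
f(\bx^+)&=\tfrac12\|\bP(\bH\bx^+-\by)\|_2^2+\gamma^2\delta_t^2/2\\
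&\le(1-\gamma)f(\bar\bx)+\gamma\ell+\gamma^2\delta_t^2/2 ,
\end{align*}
so \eqref{eq:step} holds at every step.

As in Appendix~A, $\delta_t=\bo_t^\top\bH(\bx_t-\bx_{t-1})$, where the nonzero $\bo_t$ are orthonormal. Therefore
\begin{align*}
\sum_t\delta_t&=\E\Bigl(\bH^\top\sum_t\epsilon_t\bo_t\Bigr)^{\!\top}\sum_t\epsilon_t(\bx_t-\bx_{t-1})\\
&\le\beta\Bigl(\E\Bigl\|\bH^\top\sum_t\epsilon_t\bo_t\Bigr\|_*^2\Bigr)^{1/2}\\
&\le\beta\min\{R\sqrt N,\ \sqrt{\pi/2}\;\omega(\bH)\}.
\end{align*}
The first bound in the minimum uses $\|\bH^\top\bu\|_*\le R\|\bu\|_2$. The second uses Jensen's inequality twice: to replace the signs by Gaussians, and to add the Gaussian component orthogonal to the $\bo_t$.

Since $\beta\ge1$ and $\omega(\bH)\ge R$, the rest of Appendix~A applies with $\beta$ in place of $\lambda$ and $\omega(\bH)$ in place of $\Ow^*(\bc)$. \hfill$\blacksquare$

\end{document}
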